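# Smoothed Combinatorial Pure Exploration of Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration, a learner samples $n$ arms to find the best member of a decision class $\mathcal M$. Chen, Lin, King, Lyu and Chen placed the cost between $\mathbf H$ and $\mathrm{width}(\mathcal M)^2\mathbf H$, up to logarithms, where $\mathbf H$ is the sum of inverse squared gaps. We study how far these bounds can be improved when rewards are unit-variance Gaussian and arbitrary means are perturbed by independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma\le1$.

For every class, $\tilde O(n\log|\mathcal M|/\sigma^2)$ samples identify the exact optimum with probability $0.99$. The average cost per arm is therefore nearly linear in the VC dimension, whatever the width. The algorithm is a known elimination scheme, in a form that is not computationally efficient. The new ingredient is an isolation lemma for unions of nearly optimal sets.

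We also prove lower bounds for all adaptive algorithms. They match the upper bound up to logarithms for cuts of complete graphs, codes of linear distance, certain path classes and, at $\sigma=1$, certain classes of small sets. On codes of linear distance with standard Gaussian means, each of the two original bounds is off by a factor $\tilde\Theta(n)$.

## 1 Introduction

Many exploration tasks ask for a structured object, such as a route, an assignment or a partition, whose value is a sum of unknown terms that can be measured separately. Chen et al. [1] modeled these tasks as *combinatorial pure exploration* (CPE). Their algorithms CLUCB and CSAR need $\tilde O(\mathrm{width}(\mathcal M)^2\mathbf H)$ samples. They also showed that any algorithm that is correct with high confidence needs $\Omega(\mathbf H)$.

The width can be as large as $n$, so these bounds can be far apart. Later work found sharper instance-dependent guarantees [2, 3, 4, 5]. These involve exponentially many competing sets, and it is hard to see how large they are on an ordinary instance.

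The gap of [1] suggests a way to study this question, because it is exactly the quantity controlled in the proof of the isolation lemma [11]. A small random perturbation of the means therefore makes every instance solvable with polynomially many samples. The direct argument gives $\tilde O(n^4/\sigma^2)$. It loses much because it treats arms one at a time, whereas the cost of exploration depends on how the nearly optimal sets overlap.

**Our results.** Rewards are unit-variance Gaussian throughout. Write $d=\log|\mathcal M|$, and let $W$ be the Gaussian width of $\mathcal M$. One always has $W^2\le nd/2$.

- For every class and every perturbed instance, $\tilde O(nd/\sigma^2)$ samples suffice with probability $0.99$ (Theorem 1). The algorithm keeps its confidence guarantee on unperturbed instances.
- When the perturbation is centered at zero, every algorithm with budget $T$ succeeds with probability at most $\exp(-W^2/(2n+2\sigma^2T))$. A corresponding bound holds at fixed confidence (Theorem 2). So Theorem 1 is optimal up to logarithms whenever $W^2=\Omega(nd)$.
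- For codes of linear distance with standard Gaussian means, the typical cost is $\tilde\Theta(nd)$. Here $\mathbf H$ is typically $\Theta(d)$, and CLUCB typically uses $\Omega(n^2d)$ samples (Proposition 1).
- The quantity $nd$ cannot be replaced by $W^2+n$. For $C\log n\le K\le n/2$, we construct classes with $d\le K$ and $W\le2K$ that need $\Omega(nK/\log n)$ samples at $\sigma=1$ (Theorem 3).
- The unmodified oracle algorithm CSAR needs only $\tilde O(n^2/\sigma^2)$ samples on every class (Theorem 4). As a function of $n$ and $\sigma$, this is optimal up to logarithms.

## 2 Problem Formulation

Let $\mathcal M\subseteq2^{[n]}$ have at least two members. Pulling arm $e$ returns an independent sample of $\mathcal N(w(e),1)$. Write $v(M)=\sum_{e\in M}v(e)$ and $h(v)=\max_{M\in\mathcal M}v(M)$. Let $M_*$ be the maximizer for $w$. The gaps and hardness of [1] are

$$\Delta_e(v)=\Big|\max_{M\ni e}v(M)-\max_{M\not\ni e}v(M)\Big|,\qquad \mathbf H=\sum_e\Delta_e(w)^{-2},$$

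where an empty maximum is $-\infty$. The quantity $\mathrm{width}(\mathcal M)$ is defined in [1] through exchange classes. It lies between $\min_{M\ne M'}|M\triangle M'|$ and $n$.

In the *fixed confidence* setting, an algorithm is *$\delta$-correct* if it returns $M_*$ with probability at least $1-\delta$ for every $w$ with a unique optimum. In the *fixed budget* setting, the number of pulls is prescribed. In both settings $T$ is the number of pulls and $\mathsf{Out}$ is the output.

A *smoothed instance* is

$$w=w_0+\sigma z,\qquad z\sim\mathcal N(0,I_n),\qquad 0<\sigma\le1,$$

where $w_0\in\mathbb R^n$ is arbitrary. The target is the optimum for $w$. Unless we condition on $w$, probabilities include the draw of $z$.

The vector $g$ is always an independent standard Gaussian vector, and $W=\mathbb E\,h(g)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides powers of $\log(2n/\sigma)$.

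## 3 Algorithm, Unions and Sample Complexity

**Design width.** For a nonempty family $\mathcal F\subseteq2^{[n]}$, define

$$\omega(\mathcal F)=\inf_{\lambda}\ \mathbb E\max_{M\in\mathcal F}\sum_{e\in M}\frac{g(e)}{\sqrt{\lambda(e)}},\tag{1}$$

where $\lambda$ ranges over positive probability vectors. This criterion is due to Katz-Samuels et al. [4].

**Algorithm.** We use a simplified form of their algorithm Peace. It does not know $w_0$ or $\sigma$. It stores the surviving sets explicitly, so it need not run in polynomial time.

> **Algorithm 1.** Set $\mathcal F_0=\mathcal M$. For $k=0,1,\dots$:
> 1. If $\mathcal F_k$ has one member, return it.
> 2. Set $x_k=n2^{-k}$, $\ell_k=\log(2(k+1)^2/\delta)$ and $B_k=(48\,\omega(\mathcal F_k)/x_k)^2\ell_k$.
> 3. Choose $\lambda$ attaining (1) for $\mathcal F_k$ within a factor 2. Pull each arm $e$ exactly $\lceil B_k\lambda(e)\rceil$ times, and let $\bar w$ be the means of these new samples.
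> 4. Set $\mathcal F_{k+1}=\{M\in\mathcal F_k:\bar w(M)\ge\max_{M'\in\mathcal F_k}\bar w(M')-x_k/4\}$.

### 3.1 Sample complexity

The cost depends on the design widths of the nearly optimal families

$$\mathcal M_x=\{M\in\mathcal M:w(M)\ge h(w)-x\}.$$

Our isolation lemma (Lemma 4) states that, on every smoothed instance and for every $x>0$,

$$\mathbb E\,\omega(\mathcal M_x)\le C\,\frac x\sigma\,\sqrt{nd}\,\log^{9/2}(2n).\tag{2}$$

**Unions.** To prove (2), we measure a family by the Gaussian widths of its $j$-fold unions:

$$G_j(\mathcal F)=\mathbb E\max_{M_1,\dots,M_j\in\mathcal F}g(M_1\cup\dots\cup M_j),\qquad \Psi(\mathcal F)=\max_{j\ge1}\frac{G_j(\mathcal F)^2}{j^{3/2}}.$$

Unions of $j$ sets detect arms that occur in about one competitor out of $j$. We show that a family has a good sampling design if $\Psi$ is small both for it and for its family of complements. A Gaussian comparison then shows that the perturbation makes both quantities small for $\mathcal M_x$.

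**Theorem 1.** *Let $\delta,\eta\in(0,1/2]$. Algorithm 1 is $\delta$-correct for every decision class. On every smoothed instance, with probability at least $1-\delta-\eta$, it returns $M_*$ and*

$$T\le C\,\frac{n\log|\mathcal M|}{\sigma^2\eta^2}\,\log\frac1\delta\,\log^{12}\frac{2n}{\sigma\eta}.\tag{3}$$

Taking $\delta=\eta$ and stopping at the bound (3) gives a fixed budget algorithm with error at most $2\eta$. By the Sauer–Shelah lemma, $d\le\mathrm{VC}(\mathcal M)\log(n+1)$. We have not optimized the logarithmic factors.

### 3.2 Examples of decision classes

The lower bounds in these examples come from Theorem 2 below, with $w_0=0$ and a sufficiently small constant probability of error.

**Example 1** (Paths and matchings). On a graph with vertex set $V$, both classes have $d\le|V|\log(n+1)$, so $\tilde O(n|V|/\sigma^2)$ samples suffice. Now join $k$ gadgets in series, each made of two parallel paths with $n/(2k)$ edges apiece. The source–sink paths have $d=k\log2$ and $W^2=nk/(2\pi)$. Their complexity is $\tilde\Theta(nk/\sigma^2)$.

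**Example 2** (Cuts). The cuts of a complete graph have $n=\binom{|V|}2$ and $d\le|V|$. Placing each vertex in turn on its better side gives $W\ge\sum_{i<|V|}\sqrt{i/(2\pi)}$. Identifying the maximum cut therefore takes $\tilde\Theta(|V|^3/\sigma^2)$ samples.

**Example 3** (Codes). Suppose distinct members differ in at least $\alpha n$ arms, for a constant $\alpha>0$. Sudakov's minoration [15] gives $W\ge c\sqrt{\alpha nd}$. The complexity is $\tilde\Theta(nd/\sigma^2)$.

## 4 Lower Bound

The first lower bound applies to each decision class, and the algorithm may know the distribution of $w$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix any decision class and let $w\sim\mathcal N(0,\sigma^2I_n)$.*

*(a) Every algorithm with budget $T\ge1$ satisfies*

$$\Pr[\mathsf{Out}=M_*]\le\exp\Big(-\frac{W^2}{2(n+\sigma^2T)}\Big),\qquad \Pr[\mathsf{Out}\ne M_*]\ge\Phi\Big(\frac{2W}{\sigma\sqrt T}\Big)-\frac12-\frac n{8\sigma^2T}.$$

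*(b) If $\delta\le1/16$, every $\delta$-correct algorithm satisfies, for all $t>0$,*

$$\Pr[T>t]\ge\frac25\left(1-\exp\Big(-\frac W\sigma\sqrt{\frac{2\log(1/\delta)}t}\Big)\right).$$

Suppose $W^2=\Omega(nd)$. Then (a) gives error $\Omega(\min\{1,\sqrt{nd/(\sigma^2T)}\})$. For $\delta\le\eta\le1/16$, part (b) shows that (3) is optimal in all its parameters at once, apart from the factor $\log^{12}(2n/(\sigma\eta))$.

For codes, the width is $\Theta(n)$ and we can compare directly with [1].

**Proposition 1.** *Let $\mathcal M$ be as in Example 3, with $n$ sufficiently large. Let $w\sim\mathcal N(0,I_n)$ and $\delta\in(0,1)$. With probability at least $3/4$, we have $\mathbf H=\Theta(d)$ and CLUCB uses $\Omega(n^2d\log(n/\delta))$ samples. The implied constants depend only on $\alpha$.*

On these instances the true cost is the geometric mean of the two bounds of [1], up to logarithms. A better analysis of CLUCB cannot reach it.

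When all members are small, $W^2$ can be much less than $nd$. The next construction shows that Theorem 1 can be tight even then.

**Theorem 3.** *There are $c,C>0$ with the following property. For positive integers $n,K$ with $C\log n\le K\le n/2$, some class has $\log|\mathcal M|\le K$, members of size at most $2K$, and hence $W\le2K$. Yet under $w\sim\mathcal N(0,I_n)$, every algorithm with budget $T\le cnK/\log n$ errs on this class with probability at least $1/2$.*

For $K\approx\sqrt n$, the required budget is $\tilde\Theta(n^{3/2})$, while $W^2+n=O(n)$.

## 5 Fixed Budget Algorithm

**Algorithm.** We recall CSAR [1]. It accepts or rejects one arm in each of $n$ phases. In the phase with $N$ active arms, each active arm has received $\lceil(T-n)/(N\sum_{i\le n}1/i)\rceil$ pulls in total.

Call a member *feasible* if it respects the earlier decisions, and let $\hat M$ be the empirically best feasible member. The empirical gap of an active arm is the loss in empirical value when $\hat M$ is replaced by the best feasible member that disagrees with it at that arm. The gap is infinite if no such member exists. The arm with the largest gap is decided according to $\hat M$.

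### 5.1 Probability of error

**Theorem 4.** *Let the means $w(e)$ be independent, with densities bounded by $\phi$. Put $J=\lfloor\log_2n\rfloor+1$. For every class and every $T>n$, CSAR satisfies*

$$\Pr[\mathsf{Out}\ne M_*]\le\frac{12\,\phi\,n\,J^{3/2}}{\sqrt{T-n}}.$$

Smoothed instances have $\phi=1/(\sigma\sqrt{2\pi})$. So CSAR, which uses $O(n^2)$ oracle calls, matches Theorem 2 up to logarithms on every class with $W=\Omega(n)$.

## 6 Related Work

Gabillon et al. [5], Chen et al. [2], and Cao and Krishnamurthy [3] refined the guarantees of [1]. The upper bound of [2] exceeds its instance-wise lower bound by a factor $\log|\mathcal M|$. That paper uses set systems with small intersections to show that the factor is needed in the worst case. It also observes that per-arm confidence intervals lose a factor $n$ on two disjoint sets. Proposition 1 extends this observation to typical instances of every code of linear distance.

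The closest work is that of Katz-Samuels et al. [4], to whom the design criterion and the elimination scheme are due. Their guarantees are expressed through instance-dependent Gaussian widths. Our contribution to Theorem 1 is the estimate (2) of those widths. The Gaussian-width lower bounds of [4], and of Maiti, Xu and Jamieson [6] for approximate identification, concern non-adaptive procedures. Theorem 2 uses the unweighted width and covers adaptive algorithms.

Priors on the means have been studied for single best arm identification [7, 8, 9]. The error rate $T^{-1/2}$ appears in [7]. It is shown in [8] that $\delta$-correct algorithms have infinite expected cost under a Gaussian prior, which is why Theorem 1 bounds a quantile.

Smoothed analysis is due to Spielman and Teng [10]. Lemma 1 is the isolation argument of [11, 12]. The proof of Theorem 2 uses the posterior score, as the van Trees inequality does [18], and a Gaussian shift related to Vitale's work on the Wills functional [17]. The class in Theorem 3 is modeled on Derrida's random energy model [16].

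## 7 Conclusion

With Gaussian rewards, the worst smoothed complexity over classes with $n$ arms and $\log|\mathcal M|\le d$, for $1\le d\le n$, is $\tilde\Theta(nd/\sigma^2)$. The exchange width does not appear in this rate. We have not determined the complexity of each individual class with $W^2\ll nd$. Theorem 3 shows that it is not always $\tilde O((W^2+n)/\sigma^2)$.

# Supplementary Material

**Organization.** Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Proposition 1. Appendices C and D prove Theorems 3 and 4.

## A Analysis of Algorithm 1 (Theorem 1)

**Notations.** Put $L=\log(2n)$ and $\mathcal F^c=\{[n]\setminus M:M\in\mathcal F\}$.

### A.1 Preparatory Lemmas

We use four standard facts.

- **(G1) Sudakov–Fernique [13].** Let $X,Y$ be Gaussian vectors with $\mathbb EX_i=\mathbb EY_i$ and $\mathrm{Var}(X_i-X_k)\le\mathrm{Var}(Y_i-Y_k)$ for all $i,k$. Then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$. In particular, the expected maximum of sums of independent centered Gaussians cannot increase if variances are reduced or coordinates are deleted.
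- **(G2) Concentration [15].** If $f$ is $a$-Lipschitz, then $\mathbb E\exp(r(f(g)-\mathbb Ef(g)))\le\exp(r^2a^2/2)$ for all real $r$, and $\mathrm{Var}f(g)\le a^2$.
- **(G3) Hypercontractivity [14].** Let $T_\rho f(g)=\mathbb E_{g'}f(\rho g+\sqrt{1-\rho^2}\,g')$, with $g'$ an independent copy of $g$. For $b>1$, we have $\|T_\rho f\|_b\le\|f\|_{1+\rho^2(b-1)}$.
- **(G4)** Centered jointly Gaussian $X,X'$ satisfy $\mathbb E\max(X,X')=\sqrt{\mathrm{Var}(X-X')/(2\pi)}$. A family of $N$ subsets of $[n]$ has Gaussian width at most $\sqrt{(n/2)\log N}$. The latter is the usual maximal inequality after subtracting $g([n])/2$.

The sequence $G_j(\mathcal F)$ is nondecreasing, at most $n$, and constant for $j\ge n$. If $|\mathcal F|=1$, then $\Psi(\mathcal F)=0$. Otherwise (G4) gives $1/(2\pi)\le\Psi(\mathcal F)\le n^2$.

**Lemma 1.** *If $v$ has independent coordinates with densities at most $\phi$, then $\Pr[\Delta_e(v)\le x]\le2\phi x$.*

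*Proof.* A finite gap has the form $|v(e)-\theta|$, where $\theta$ depends only on the other coordinates. ∎

### A.2 Main Lemmas

The first lemma does not involve the perturbation.

**Lemma 2.** *Every nonempty family satisfies $\omega(\mathcal F)\le CL^{5/2}\big(\Psi(\mathcal F)+\Psi(\mathcal F^c)\big)$.*

*Proof.* Fix $M_0\in\mathcal F$. Let $\mathcal G^+=\{M\setminus M_0:M\in\mathcal F\}$ and $\mathcal G^-=\{M_0\setminus M:M\in\mathcal F\}$. Averaging designs for these two families and using (G1) gives

$$\omega(\mathcal F)\le\sqrt2\,\big(\omega(\mathcal G^+)+\omega(\mathcal G^-)\big).$$

The two families come from $\mathcal F$ and $\mathcal F^c$ by deleting coordinates, which cannot increase $\Psi$. Both contain $\emptyset$. It therefore suffices to prove $\omega(\mathcal G)\le CL^{5/2}\Psi$, where $\Psi=\Psi(\mathcal G)$, for a family $\mathcal G\ne\{\emptyset\}$ containing $\emptyset$.

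**Step (1): Unions are small.** Let $U_j$ be the largest size of a union of $j$ members, with $U_0=0$. We claim that

$$U_j\le4\pi\Psi\sqrt j\quad\text{for all }j.\tag{4}$$

It is enough to treat a value of $j$ that maximizes $U_j/\sqrt j$. Take $j$ members whose union has size $U_j$. Each has at least

$$U_j-U_{j-1}\ge U_j\big(1-\sqrt{1-1/j}\big)\ge U_j/(2j)$$

private arms, meaning arms that lie in none of the others.

Keep the members whose private arms have positive total $g$-weight, and replace the rest by $\emptyset$. The non-private coordinates are independent of this choice, so they contribute zero in expectation. Thus $G_j\ge j\sqrt{U_j/(4\pi j)}$, which gives (4).

**Step (2): An optimal design.** Put $\varepsilon=(2n)^{-2}$. For $a\in(0,\infty)^n$, let

$$\Gamma(a)=\mathbb E\max_{M\in\mathcal G}\sum_{e\in M}a_eg(e).$$

Choose $a$ to minimize $\Gamma(a)+\varepsilon\sum_ea_e$ subject to $\sum_ea_e^{-2}=1$. A minimizer exists because the constraint forces $a_e\ge1$ and the objective is coercive.

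Let $M(g)$ be the almost surely unique maximizing member. Define

$$f_e(g)=\mathbf 1\{e\in M(g)\},\qquad p_e=\mathbb Ef_e(g),\qquad q_e=\mathbb E[g(e)f_e(g)].$$

The function $f_e$ is nondecreasing in $g(e)$. With Cauchy–Schwarz, this gives $0\le q_e\le\sqrt{p_e}$. Also $\nabla\Gamma(a)=q$ and $\Gamma(a)=\sum_ea_eq_e$.

The Lagrange condition is $q_e+\varepsilon=\mu a_e^{-3}$ for some $\mu$. Multiplying by $a_e$ and summing gives $\mu\ge\Gamma(a)\ge\omega(\mathcal G)$. Raising the condition to the power $2/3$ and summing gives

$$\omega(\mathcal G)^{2/3}\le\mu^{2/3}=\sum_e(q_e+\varepsilon)^{2/3}.\tag{5}$$

Arms with $q_e<\varepsilon$ contribute at most 1 in total. The others have $p_e\ge\varepsilon^2$, so they fall into $O(L)$ groups

$$E=\{e:q_e\ge\varepsilon,\ p/2<p_e\le p\},\qquad p\in\{1,\tfrac12,\tfrac14,\dots\}.$$

Fix such a group. A union of $1/p$ independent copies of $M(g)$ covers each arm of $E$ with probability at least $1/3$. By (4),

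$$|E|\le12\pi\Psi p^{-1/2}.\tag{6}$$

**Step (3): The contribution of a group.** We claim that

$$\sum_{e\in E}q_e\le CL\sqrt\Psi\,p^{1/4}.\tag{7}$$

If $p>1/64$, this follows from $\sum_{e\in E}q_e=\mathbb E\,g(M(g)\cap E)\le G_1\le\sqrt\Psi$.

Otherwise set $j=1/(64p)$, $b=4L$, $\rho=1/b$ and $P_e=T_\rho f_e$. Since $p_e\ge\varepsilon^2=\exp(-b)$, (G3) gives

$$\|P_e\|_b\le p_e^{1-1/b}\le3p,\qquad\text{so}\qquad\Pr[P_e>32p]\le(3/32)^b\le\varepsilon^4.$$

The function $P_e$ is smooth and nondecreasing in $g(e)$. Its derivative in that coordinate is

$$\partial_eP_e=\frac{\rho}{\sqrt{1-\rho^2}}\ \mathbb E_{g'}\big[g'(e)\,f_e(\rho g+\sqrt{1-\rho^2}\,g')\big]\in[0,\rho].$$

Its expectation is $\mathbb E\,\partial_eP_e=\mathbb E[g(e)P_e]=\rho q_e$.

Draw $M_i=M(\rho g+\sqrt{1-\rho^2}\,g_i')$ for $i\le j$, with independent $g_i'$. Given $g$, their union contains $e$ with probability $1-(1-P_e)^j$. When $P_e\le32p$, we have $(1-P_e)^{j-1}\ge1/2$. Gaussian integration by parts therefore yields

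$$\mathbb E\big[g(e)(1-(1-P_e)^j)\big]=j\,\mathbb E\big[(1-P_e)^{j-1}\partial_eP_e\big]\ge\frac{j\rho}2(q_e-\varepsilon^4)\ge\frac{j\rho q_e}4.$$

Summed over $E$, the left side is $\mathbb E\,g(E\cap\bigcup_iM_i)$. By (G1) this is at most $G_j\le\sqrt\Psi\,j^{3/4}$, which proves (7).

By Hölder's inequality, (6) and (7),

$$\sum_{e\in E}q_e^{2/3}\le|E|^{1/3}\Big(\sum_{e\in E}q_e\Big)^{2/3}\le C(L\Psi)^{2/3}.$$

Insert this in (5) for each group. Since $\Psi\ge1/(2\pi)$, we obtain $\omega(\mathcal G)^{2/3}\le CL(L\Psi)^{2/3}$. ∎

The next lemma uses the perturbation. Its proof compares independent noise of size $s$ on a union with a change of size $s^2/2$ in the perturbation itself.

**Lemma 3.** *On a smoothed instance, for all $j\ge1$ and $x,t>0$,*

$$\Pr\big[G_j(\mathcal M_x)^2\ge t\,j^{3/2}\big]\le\frac{x\sqrt{2nd}}{\sigma t}.$$

*The same bound holds for $(\mathcal M_x)^c$.*

*Proof.* Dividing $w$ and $x$ by $\sigma$, we may assume $\sigma=1$. For a tuple in $\mathcal M^j$, let $\kappa(e)$ count its members that contain $e$, and put $u(e)=\min\{\kappa(e),1\}$. For $s>0$, define two Gaussian processes indexed by tuples:

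$$X=\langle w,\kappa\rangle+s\langle g,u\rangle,\qquad Y=\langle w,\kappa\rangle+\tfrac{s^2}2\langle z,u\rangle.$$

Both have mean $\langle w_0,\kappa\rangle$. Truncation at 1 is nondecreasing and 1-Lipschitz, so any two tuples satisfy $\langle\kappa-\kappa',u-u'\rangle\ge\|u-u'\|^2$. Consequently

$$\mathrm{Var}(X-X')=\|\kappa-\kappa'\|^2+s^2\|u-u'\|^2\le\big\|\kappa-\kappa'+\tfrac{s^2}2(u-u')\big\|^2=\mathrm{Var}(Y-Y').$$

By (G1),

$$\mathbb E\max X\le\mathbb E\max Y\le j\,\mathbb Eh(w)+\tfrac{s^2}2G_j(\mathcal M).$$

Now condition on $w$. Restricting the maximum either to $(M_*,\dots,M_*)$ or to tuples from $\mathcal M_x$ gives

$$\mathbb E_g\max X\ge jh(w)+\big(sG_j(\mathcal M_x)-jx\big)_+.$$

Hence $\mathbb E(sG_j(\mathcal M_x)-jx)_+\le s^2G_j(\mathcal M)/2$. For $y>0$, the choice $s=2jx/y$ gives

$$\Pr[G_j(\mathcal M_x)\ge y]\le2jx\,G_j(\mathcal M)/y^2.$$

By (G4), $G_j(\mathcal M)\le\sqrt{njd/2}$. Setting $y^2=tj^{3/2}$ proves the first claim. For the second, apply the first to $\mathcal M^c$ with means $-w$. ∎

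**Lemma 4** (Isolation of the design width). *Inequality (2) holds.*

*Proof.* Restricting $j$ to powers of two up to $2n$ changes $\Psi$ by at most a factor $2^{3/2}$. Lemma 3 and a union bound give

$$\Pr[\Psi(\mathcal M_x)\ge t]\le CLx\sqrt{nd}/(\sigma t).$$

Since $\Psi$ takes values in $\{0\}\cup[1/(2\pi),n^2]$, integration gives $\mathbb E\Psi(\mathcal M_x)\le CL^2x\sqrt{nd}/\sigma$. The same holds for the complements. Apply Lemma 2. ∎

### A.3 Proof of Theorem 1

Fix $w$ with a unique optimum, and condition on the history before phase $k$. Put $\xi=\bar w-w$ and

$$m=\mathbb E\max_{M\in\mathcal F_k}\xi(M),\qquad Z=\max_{M,M'\in\mathcal F_k}\big(\xi(M)-\xi(M')\big).$$

By (G1), $m\le2\omega(\mathcal F_k)/\sqrt{B_k}$. We have $\mathbb EZ=2m$. By (G4), each difference in $Z$ has standard deviation at most $\sqrt{2\pi}\,m$. So (G2) gives, with probability at least $1-\exp(-\ell_k)$,

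$$Z\le2m+m\sqrt{4\pi\ell_k}\le6m\sqrt{\ell_k}\le x_k/4.$$

This holds in all phases with probability at least $1-\delta$. On that event, induction gives $M_*\in\mathcal F_k\subseteq\mathcal M_{x_k}$ for every $k\ge1$ that is reached. The algorithm then stops and returns $M_*$, which proves $\delta$-correctness.

Now let $w$ be smoothed, and put $k_*=\lceil\log_2(2n^2/(\sigma\eta))\rceil$. By Lemma 1, $\mathcal M_{x_{k_*}}=\{M_*\}$ except with probability $\eta/2$. By Lemma 4 and Markov's inequality, except with probability $\eta/2$,

$$\sum_{1\le k<k_*}\frac{\omega(\mathcal M_{x_k})}{x_k}\le\frac{Ck_*L^{9/2}\sqrt{nd}}{\sigma\eta}.$$

For phase 0, the uniform design gives $\omega(\mathcal M)/x_0\le\sqrt n$. The quantity $\omega$ is monotone under inclusion, and on the three good events

$$T\le nk_*+48^2\,\ell_{k_*}\Big(\sum_k\frac{\omega(\mathcal F_k)}{x_k}\Big)^2,$$

where the sum is over the executed phases $k<k_*$. This gives (3). ∎

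## B Proof of Lower Bound (Theorem 2)

**Notations.** Let $s_M\in\{\pm1\}^n$ equal $+1$ exactly on $M$, and write $s_*=s_{M_*}$. Put

$$f(z)=\max_M\langle s_M,z\rangle=2h(z)-z([n]).$$

This function is $\sqrt n$-Lipschitz and has mean $2W$. Since $w=\sigma z$, its maximizer is $M_*$. Following [3], define the normalized gap

$$r(w)=\min_{M\ne M_*}\frac{w(M_*)-w(M)}{|M\triangle M_*|}.$$

**Lemma 5.** *For $r>0$,*

$$1-2rW-r^2n/2\ \le\ \Pr[r(z)>r]\ \le\ \exp(-2rW).$$

*Proof.* Let $C_M$ be the open cone on which $M$ is uniquely optimal. We have $s_M(M)-s_M(M')=|M\triangle M'|$. So the set $\{z:r(z)>r\}$ is the disjoint union of the translates $C_M+rs_M$. Changing variables in each translate gives

$$\Pr[r(z)>r]=\mathbb E\exp\big(-rf(z)-r^2n/2\big).$$

Use (G2) for the upper bound and $\exp(-y)\ge1-y$ for the lower bound. ∎

### B.1 Proof of Theorem 2

**Part (a).** We may assume that the algorithm makes exactly $T$ pulls and outputs a member of $\mathcal M$. Let pull $t$ choose arm $e_t$ and return $X_t=w(e_t)+\xi_t$. Let $T_e$ count the pulls of arm $e$. Define

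$$U(e)=z(e)-\sigma\sum_{t:e_t=e}\xi_t=\sigma\Big((\sigma^{-2}+T_e)w(e)-\sum_{t:e_t=e}X_t\Big).$$

Given the history and the algorithm's random bits, the posterior of $w$ is a product of Gaussians. Under it, the $U(e)$ are independent with laws $\mathcal N(0,1+\sigma^2T_e)$. Thus

$$Y:=\langle s_{\mathsf{Out}},U\rangle\sim\mathcal N(0,n+\sigma^2T).$$

Condition instead on $z$. The signs $s_*(e_t)$ are then predictable, so the variables $s_*(e_t)\xi_t$ are independent standard Gaussians. Thus

$$Y_*:=\langle s_*,U\rangle=f(z)+\sigma\sqrt T\,\zeta,$$

where $\zeta\sim\mathcal N(0,1)$ is independent of $z$.

Success implies $Y=Y_*$. By Cauchy–Schwarz and (G2), for every $r>0$,

$$\Pr[Y=Y_*]\le\big(\mathbb E\exp(rY)\,\mathbb E\exp(-rY_*)\big)^{1/2}\le\exp\big(r^2(n+\sigma^2T)/2-rW\big).$$

Taking $r=W/(n+\sigma^2T)$ gives the first inequality. Also,

$$\Pr[Y\ne Y_*]\ge\Pr[Y_*>0]-\Pr[Y>0]=\mathbb E\,\Phi\Big(\frac{f(z)}{\sigma\sqrt T}\Big)-\frac12.$$

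Expand $\Phi$ to first order at $2W/(\sigma\sqrt T)$. The bounds $|\Phi''|\le1/4$ and $\mathrm{Var}f(z)\le n$ give the second inequality.

**Part (b).** Put $r^2=\log(1/\delta)/(2t)$. Ties have probability zero, so Lemma 5 gives $\Pr[r(w)<r]\ge1-\exp(-2rW/\sigma)$. For almost every such $w$, the vector $w'=w-rs_*$ has a unique optimum different from $M_*$.

Fix such a $w$, and let $A$ be the event that the algorithm returns $M_*$ within $t$ pulls. Then $\Pr_{w'}[A]\le\delta$. Pad or truncate the run to $\lfloor t\rfloor$ pulls. Every mean differs by exactly $r$ between $w$ and $w'$, so the likelihood ratio has second moment $\exp(r^2\lfloor t\rfloor)$ under $w'$. By Cauchy–Schwarz,

$$\Pr_w[A]\le\sqrt{\delta\exp(r^2t)}=\delta^{1/4}.$$

Hence $\Pr_w[T>t]\ge1-\delta-\delta^{1/4}\ge2/5$. Integrating over $w$ proves (b). ∎

### B.2 Proof of Proposition 1

We have $W^2=\Theta(nd)$. By Lemma 5, with probability at least $0.79$,

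$$\frac1{20\sqrt{nd}}\le r(w)\le\frac1W.$$

Assume this event, and let $S=M\triangle M_*$ attain $r(w)$. Every gap is at least $\alpha n\,r(w)$, so $\mathbf H\le400d/\alpha^2$. Every arm in $S$ has gap at most $|S|r(w)$, so $\mathbf H\ge W^2/n$.

Let $T_t(e)$ count the pulls of arm $e$ up to round $t$. CLUCB uses the radii

$$\mathrm{rad}_t(e)=\sqrt{2\log(4nt^3/\delta)/T_t(e)},\qquad t\ge n.$$

It returns $M_t$ only if $\bar w_t(M_t)-\bar w_t(M')\ge\mathrm{rad}_t(M_t\triangle M')$ for every $M'\in\mathcal M$. The probability that some empirical mean ever errs by more than $0.9\,\mathrm{rad}_t(e)$ is at most

$$2n\sum_{s\ge1}\big(4n\max\{n,s\}^3\big)^{-0.81}=o(1).$$

Outside this event, stopping implies $w(M_t)-w(M')\ge0.1\,\mathrm{rad}_t(M_t\triangle M')$ for every $M'$. So $M_t=M_*$, and by convexity

$$|S|\,r(w)\ge0.1\sqrt{2\log(4n/\delta)}\ |S|^{3/2}\,T^{-1/2}.$$

It follows that $T\ge\alpha nW^2\log(4n/\delta)/50$. ∎

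## C A Hard Class of Small Sets (Theorem 3)

**Notations.** Put $p=K/n$. Fix an absolute constant $\beta\in(0,1]$ with $2\,\mathbb E(\exp(\beta|g(1)|)-1)^2\le1/100$. By the choice of $C$ in the theorem, $K$ is larger than any constant we need. Define

$$D(x)=1-p+p\exp(\beta x),\qquad F(x)=\frac{\exp(\beta x)}{D(x)},\qquad\Lambda(A)=\frac{\exp(\beta w(A))}{\prod_eD(w(e))}.$$

Let $\nu$ be the law of a set that includes each arm independently with probability $p$. Let $\nu_w$ instead use the probabilities $\pi_e=pF(w(e))$. Then $\Lambda=d\nu_w/d\nu$, and maximizing $w(A)$ is the same as maximizing $\Lambda(A)$.

Both $\pi_e/p$ and $(1-\pi_e)/(1-p)$ lie within a factor $\exp(\beta|w(e)|)$ of 1. The Bernoulli relative entropy therefore satisfies

$$\mathrm{kl}(\pi_e,p)\le\frac{(\pi_e-p)^2}{p(1-p)}\le2p\big(\exp(\beta|w(e)|)-1\big)^2.$$

Put $\mu=\mathbb E\sum_e\mathrm{kl}(\pi_e,p)\le K/100$ and $m=\lceil\exp\mu\rceil\le\exp(K/48)$.

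### C.1 Preparatory Lemmas

**Lemma 6.** *There are sets $A_1,\dots,A_m$ such that:*

1. *$K/2\le|A_i|\le2K$ for all $i$;*
2. *for every $Q\subseteq[n]$ with $|Q|\le n/4$, fewer than $n$ indices have $|A_i\setminus Q|<K/2$;*
3. *$\mathbb E_w\sum_i\Lambda(A_i)\le10m$;*
4. *with probability at least $9/10$ over $w$, $\max_i\Lambda(A_i)\ge m/K$.*

*Proof.* Draw the sets independently from $\nu$. By Chernoff bounds, property 1 fails with probability at most $2m\exp(-K/8)$. Property 2 fails with probability at most $2^n(m\exp(-K/24))^n$. Both bounds are below $1/10$. By Markov's inequality, property 3 fails with probability at most $1/10$.

For property 4, fix $w$. Under $\nu_w$, the variable $\log\Lambda(A)$ is a sum of independent terms. Its mean is $\sum_e\mathrm{kl}(\pi_e,p)$ and its variance is $V=\beta^2\sum_ew(e)^2\pi_e(1-\pi_e)$. The third absolute central moments of its terms sum to at most $\Gamma=\sum_e|w(e)|^3\pi_e$.

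Each summand in these three expressions is at most $Cp\exp(C|w(e)|)$, and $\mathbb EV\ge cK$. By Chebyshev's inequality, with probability at least $0.99$ over $w$, the mean is within $C\sqrt K$ of $\mu$, we have $cK\le V\le CK$, and $\Gamma\le CK$.

For such $w$, the Berry–Esseen theorem approximates the distribution function of $\log\Lambda$ by a normal one within $C\Gamma/V^{3/2}\le C/\sqrt K$. Put $\theta=\log(m/K)$, so that $|\theta-\mu|\le1+\log K$. For a large absolute constant $b$,

$$\nu_w(\theta<\log\Lambda\le\theta+b)\ge(cb-C)/\sqrt K\ge1/\sqrt K.$$

Changing measure gives $\nu(\Lambda\ge m/K)\ge\exp(-b)\sqrt K/m$. For large $K$, all $m$ sets miss this event with probability at most $0.01$.

The total probability that $\max_i\Lambda(A_i)<m/K$ is therefore at most $0.02$. By Markov's inequality, property 4 fails with probability at most $1/5$. The four failure probabilities sum to less than 1. ∎

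**Lemma 7.** *If $X\sim\mathcal N(a,v)$ with $a\le80$ and $0<v\le1$, then $(\mathbb E\sqrt{F(X)})^2\le(1-cv)\,\mathbb EF(X)$.*

*Proof.* We have $\mathbb EF(X)\le2\exp(\beta a+1/2)$. The derivative

$$(\sqrt F)'(x)=\tfrac12\beta(1-p)\exp(\beta x/2)\,D(x)^{-3/2}$$

is positive. It is at least $c\exp(\beta a/2)$ on $[a,a+1]$, an interval of probability at least $1/3$. Cauchy–Schwarz and integration by parts give

$$\mathrm{Var}\sqrt{F(X)}\ge v\,\big(\mathbb E(\sqrt F)'(X)\big)^2\ge cv\,\mathbb EF(X).\qquad∎$$

### C.2 Proof of Theorem 3

Let $\mathcal M=\{A_1,\dots,A_m\}$. Then $\log|\mathcal M|\le K$ and $W\le\sqrt{4K\log m}\le2K$. Put $\tau=\lfloor c_0K/\log n\rfloor\ge1$, where $c_0$ is a small constant. Consider an algorithm with $T\le n\tau/8$. Let $\mathcal H_t$ be its history after $t$ pulls, including its random bits.

**Step (1): Two likely events.** Let $Q_t$ consist of the arms that, by time $t$, have been pulled at least $\tau$ times or have had posterior mean above 80. These sets start empty and grow by at most one arm per pull.

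By Doob's inequality, a given posterior mean ever exceeds 80 with probability at most $1/80$. By Markov's inequality, $|Q_T|\le n/4$ with probability at least $9/10$.

The process $Z_t=\mathbb E[\sum_i\Lambda(A_i)\mid\mathcal H_t]$ is a nonnegative martingale. By property 3, it stays at most $100m$ with probability at least $9/10$.

**Step (2): A short list.** Let $t_i$ be the first time at which $|A_i\setminus Q_t|<K/2$, or $T$ if there is none. Call $i$ *listed* if $|Q_{t_i}|\le n/4$, $Z_{t_i}\le100m$, and one of the following holds:

- $|A_i\setminus Q_{t_i}|<K/2$;
- $t_i=T$ and $i$ is the least index with $A_i=\mathsf{Out}$.

Whether $i$ is listed is determined by $\mathcal H_{t_i}$. Applying property 2 to the largest $Q_t$ of size at most $n/4$ shows that at most $n$ indices are listed. On the two events of Step (1), the output has a listed index.

**Step (3): Listed sets rarely win.** At time $t_i$, at least $K/2-1$ arms of $A_i$ lie outside $Q_{t_i}$. Each has posterior mean at most 80 and posterior variance at least $1/\tau$.

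Both the posterior and $\Lambda(A_i)$ factor over arms. Apply Lemma 7 to these arms and Jensen's inequality to the others. For listed $i$, this gives

$$\mathbb E\big[\sqrt{\Lambda(A_i)}\mid\mathcal H_{t_i}\big]\le\sqrt{Z_{t_i}}\exp(-cK/\tau)\le10\sqrt m\exp(-cK/\tau).$$

The conditional probability that $\Lambda(A_i)\ge m/K$ is therefore at most $10\sqrt K\exp(-cK/\tau)$. Summing over $i$, some listed set reaches $m/K$ with probability at most $10n\sqrt K\exp(-cK/\tau)$. This is at most $1/10$ when $c_0$ is small.

By property 4, $\Lambda(M_*)\ge m/K$ except with probability $1/10$. Adding the four exceptional probabilities, the algorithm succeeds with probability at most $4/10$. ∎

## D Analysis of CSAR (Theorem 4)

**Notations.** Draw an infinite sequence of rewards for every arm in advance. Let $\bar w_\tau$ be the vector of means of the first $\tau$ rewards. Define

$$D_e(v)=\max_{M:\,e\in M\triangle M_*}\big(v(M)-v(M_*)\big),\qquad R(v)=h(v)-v(M_*).$$

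Call $e$ *contested* at $v$ if $D_e(v)\ge0$.

### D.1 Main Lemmas

**Lemma 8.** *Suppose CSAR makes its first wrong decision in a phase where each active arm has $\tau$ samples. Then every active arm is contested at $\bar w_\tau$.*

*Proof.* Feasible members agree on the inactive arms, so their empirical differences can be computed from $v=\bar w_\tau$. The set $M_*$ is feasible and disagrees with $\hat M$ at the chosen arm. Hence the largest empirical gap is at most $v(\hat M)-v(M_*)$.

For every active $e$, some feasible $M$ therefore disagrees with $\hat M$ at $e$ and has $v(M)\ge v(M_*)$. Also $v(\hat M)\ge v(M_*)$. One of $M$ and $\hat M$ disagrees with $M_*$ at $e$. ∎

**Lemma 9.** *For positive integers $N,\tau$, the probability that at least $N$ arms are contested at $\bar w_{\tau'}$ for some $\tau'\ge\tau$ is at most $8\phi n/\sqrt{N\tau}$.*

*Proof.* Write $\bar w_\tau=w+\xi$. We first show that

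$$\mathbb ER(\bar w_\tau)=\mathbb E[h(w+\xi)-h(w)]\le\phi n/(2\tau).\tag{8}$$

Add the coordinates of $\xi$ one at a time. An arm that lies in all members or in none contributes zero in expectation. Any other arm contributes $(w(e)+\xi(e)-\theta)_+-(w(e)-\theta)_+$, where $\theta$ is independent of $(w(e),\xi(e))$.

Subtract the mean-zero term $\xi(e)\mathbf 1\{w(e)>\theta\}$. The remainder is nonnegative, and its Lebesgue integral over $w(e)$ is $\xi(e)^2/2$. This proves (8).

Let $F(v)$ be the average of the $N$ largest values $D_e(v)$. If fewer than $N$ of them are finite, there is nothing to prove. Otherwise $F$ is convex and $F\le R$.

Given $w$, the empirical means form a reverse martingale. For $x>0$, Doob's inequality applied to $(F+x)_+$ gives

$$\Pr\big[\exists\,\tau'\ge\tau:F(\bar w_{\tau'})\ge0\big]\le\frac{\mathbb E(F(\bar w_\tau)+x)_+}x\le\frac{\mathbb ER(\bar w_\tau)}x+\Pr[F(\bar w_\tau)>-x].$$

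Suppose $F(v)>-x$ and $R(v)\le x$. Then at least $N/2$ arms have $D_e(v)\ge-3x$. For each such arm, both maxima defining $\Delta_e(v)$ lie in $[v(M_*)-3x,\,v(M_*)+x]$, so $\Delta_e(v)\le4x$.

The coordinates of $\bar w_\tau$ are independent, with densities at most $\phi$. By (8), Lemma 1 and Markov's inequality, the probability in the lemma is at most

$$\frac{\phi n}{\tau x}+\frac{16\phi nx}N.$$

Take $x=\frac14\sqrt{N/\tau}$. ∎

### D.2 Proof of Theorem 4

Group the phases by their number of active arms, $2^i\le N<2^{i+1}$, for $i=0,\dots,J-1$. Since $\sum_{k\le n}1/k\le J$, each active arm in group $i$ has at least $\lceil(T-n)/(2^{i+1}J)\rceil$ samples.

By Lemmas 8 and 9, the first wrong decision falls in group $i$ with probability at most $8\phi n\sqrt{2J/(T-n)}$. Summing over the $J$ groups and using $8\sqrt2<12$ proves the theorem. ∎
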